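# Sliding Windows Cost a Cube Root: Optimal Stream Estimation under Personalized $w$-Event Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Under personalized $w$-event privacy, each user asks for a budget $\epsilon_i$ on every window of $w_i$ consecutive time slots. Existing error analyses largely summarize this request by the rate $\epsilon_i/w_i$. We ask what the window costs beyond its rate. We study the worst-case root mean squared error $\sigma$ of publishing one count per slot for a large population. For a single requirement with $\epsilon\le1$, we prove that the optimum over all mechanisms is
$$\sigma=\frac{w+\Theta(w^{1/3}\log w)}{\sqrt3\,\epsilon}.$$
The second term is caused by sliding: for fixed disjoint windows it is at most $3/2$. For many requirements we give a one-parameter formula. Its second-order term is tight up to constants when the shortest window is at least the longest to a fixed power above $1/3$, and up to logarithms otherwise. The bound is attained by the Tree-Scaled Uniform mechanism (TSU), which adds uniform noise whose widths come from a binary tree. TSU is online and unbiased, and its variance is asymptotically one sixth of that of uniform budget splitting.

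## 1 Introduction

Services that monitor events publish counts at every time slot, for as long as they run. $w$-event privacy [3] protects what a user does in any $w$ consecutive slots. Du et al. [1] let each user choose a pair $(w_i,\epsilon_i)$. They state their error bounds through the smallest and largest rates $\epsilon_i/w_i$.

**Example 1.** One group of users chooses $(40,0.2)$ and another chooses $(200,1)$. Both have rate $1/200$, so Laplace noise of scale $200$ serves both, with variance $80{,}000$. Uniform noise on $[-200,200]$ has one sixth of this variance, and a unit shift moves it by almost the same total variation distance. It is not private, because its edges are sharp. The edges must be blurred, and the work of blurring can be shared among the slots of a window. The two groups allow different amounts of sharing, although their rates agree.

This raises two challenges.

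*How can slots share this work when a window may start anywhere?* Giving each block of slots one random width wastes the blocks that a window only partly covers. We let the width vary at every dyadic scale.

*How much must any mechanism pay?* We show that nearly optimal noise is nearly uniform. The positions of its edges must then hide the start of a window, which is the task of private continual counting.

To state the answer, let $\mathcal R=\{(w_i,\epsilon_i)\}$ be the set of requirements, and put
$$B(\Delta)=\frac{\log^{3/2}(1/\Delta)}{\sqrt\Delta},\qquad 
\Phi_\mu(\mathcal R)=\min_{0<\Delta\le1/2}\ \max_i\ \frac{w_i+\mu\,\big(\Delta w_i+B(\Delta)\big)}{\epsilon_i}.$$
The parameter $\Delta$ is shared by all users. Our contributions are as follows.

- We propose TSU and prove that it has $\sqrt3\,\sigma\le\Phi_C(\mathcal R)$, in Section 4.
- We prove $\sqrt3\,\sigma\ge\Phi_c(\mathcal R)-10$ for all mechanisms, under the condition on windows stated above, in Section 5.
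- We derive the cube-root law in Section 6. We also show there that a requirement which is harmless alone can raise the optimal error.

Here and below, $c$ and $C$ are positive constants that may change between lines. Logarithms are natural.

## 2 Related Work

### 2.1 Stream Estimation under Window Privacy

Kellaris et al. [3] introduce $w$-event privacy. Their Uniform method has variance $2w^2/\epsilon^2$, and their adaptive methods save budget when the stream is stable. Du et al. [1] combine these adaptive methods with the personalized sampling of Jorgensen et al. [4], obtaining Personalized Budget Distribution (PBD) and Personalized Budget Absorption (PBA). A sequel [2] allows requirements to change over time. All of these methods divide the budget among slots. Cyffers and Ziani [5] study the limits of personalized budgets for a single release.

### 2.2 Optimal and Correlated Noise

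Geng and Viswanath [14] find the optimal noise for one query. Hardt and Talwar [6] introduce the $K$-norm mechanism. Its $\ell_\infty$ version, analyzed by Steinke and Ullman [7], adds uniform noise with one Gamma-distributed width. On $N$ counts it has variance $(N+1)(N+2)/(3\epsilon^2)$.

Applied to blocks of length $N$, this gives $\sqrt3\,\epsilon\sigma\le(1+\frac3{2N})(w+2N)$ for sliding windows, which is $w+O(\sqrt w)$ at best. This is the best bound we can derive from earlier work. It already has the right leading constant, so our contribution is the second-order term and its dependence on $\mathcal R$.

Tree and Haar noise come from continual counting and range queries [8, 9, 10]. Harrison and Leeman [13] prove the tight $\Omega(\log^3T)$ mean squared error bound for pure continual counting over $T$ slots. Their decoding argument is related to those of Ghazi et al. [11] and Bairaktari et al. [12]. Our Lemma 5.4 is an infinitesimal version of this bound and borrows the idea of decoding along a tree. We prove it in full.

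**Table 1. The quantity $\sqrt3\,\epsilon\sigma$ for a single requirement.**

| Method | Windows | Value |
|---|---|---|
| Uniform [3] | sliding | $\sqrt6\,w$ |
| $K$-norm [6, 7] | fixed, disjoint | at most $w+3/2$ |
| $K$-norm on blocks | sliding | $w+O(\sqrt w)$ |
| **TSU** | sliding | $w+O(w^{1/3}\log w)$ |
| **Any mechanism** | sliding | $w+\Omega(w^{1/3}\log w)$ |

## 3 Problem Settings

**Definition 1 (Data Stream).** There are $m$ types of users and $n$ users of each type. Type $i$ has requirement $(w_i,\epsilon_i)$ with $0<\epsilon_i\le1$. User $u$ holds a bit $x_{u,t}$ at slot $t$, and the count is $Q_t=\sum_ux_{u,t}$. A mechanism publishes $r_t$ after seeing slot $t$.

**Definition 2 (EPDP [1]).** Two streams are *$i$-neighboring* if they differ only in the bits of one user of type $i$, within $w_i$ consecutive slots. A mechanism satisfies *event-personalized differential privacy* (EPDP) if, for every $i$, the probability of each event about $(r_1,\dots,r_T)$ differs by a factor of at most $e^{\epsilon_i}$ between $i$-neighboring streams.

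**Definition 3 (Optimal Error).** The error of a mechanism is given by
$$\mathrm{err}^2=\limsup_{T\to\infty}\ \sup_x\ \frac1T\sum_{t\le T}\mathbb E(r_t-Q_t)^2 .$$
We write $\sigma(\mathcal R)=\sup_n\inf\mathrm{err}$, where the infimum is over EPDP mechanisms. The mechanism may depend on $n$.

**Definition 4 (Admissible Noise).** A random vector $Z\in\mathbb R^T$ is *admissible* if
$$\Pr[Z\in E]\le e^{\epsilon_i}\Pr[Z+\delta\in E]$$
for every $i$, every Borel set $E$, and every $\delta\in\{-1,0,1\}^T$ supported on $w_i$ consecutive slots. A random sequence is admissible if all its prefixes are.

If $Z$ is admissible, then publishing $Q_t+Z_t$ satisfies EPDP.

## 4 Tree-Scaled Uniform Mechanism

### 4.1 Generating the Noise

Let $N=2^k$ with $k\ge1$. For a dyadic interval $I\subseteq[N]$ with $|I|\ge2$, let $\chi_I$ be $+1$ on the left half of $I$, $-1$ on the right half, and $0$ elsewhere. Every $h\in\mathbb R^N$ has the expansion $h=s\mathbf 1+\sum_I\theta_I\chi_I$, where $s$ is the mean of $h$ and $\theta_I(h)=\langle h,\chi_I\rangle/|I|$.

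**Algorithm 1: TSU.** Set $d=8\sqrt{Nk}$ and $b=\max_i(w_i+dk)/\epsilon_i$. For each block of $N$ slots, independently:

1. Draw $s$ with density proportional to $s^Ne^{-Ns}$ on $(0,\infty)$.
2. Draw independent $\theta_I\sim\mathrm{Lap}(1/d)$. Put $\xi=\sum_I\theta_I\chi_I$ and $h=s\mathbf 1+\xi$.
3. Accept $h$ with probability $\prod_t(h_t/s)_+$. Otherwise return to step 1.
4. At slot $t$ of the block, publish $Q_t+b\,h_tU_t$, with $U_t$ independent and uniform on $[-1,1]$.

The product in step 3 is at most $1$ by the AM–GM inequality. The accepted vector has density
$$p(h)\ \propto\ \Big(\prod_th_t\Big)\exp\Big(-\sum_th_t-d\sum_I|\theta_I(h)|\Big),\qquad h>0. \tag{1}$$

**Example 2.** Take $N=4$ and raise $h_2$ and $h_3$ by $\lambda$. The coefficients of $\{1,2\}$ and $\{3,4\}$ each change by $\lambda/2$ in absolute value, and that of $\{1,2,3,4\}$ is unchanged. The exponent in (1) falls by at most $\lambda(2+d)$. The term $2$ pays for the length of the interval, and $d$ pays for its two ends.

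### 4.2 Analyses

**Time Cost Analysis.** In a single trial, $\mathbb E\xi_t^2=2k/d^2=1/(32N)$. Hence $\|\xi\|^2\le1/4$ with probability at least $7/8$. Independently, $s\ge1$ with probability at least $1/2$.

On both events, $\sum_t\xi_t=0$ and $\log(1+y)\ge y-y^2$ for $|y|\le1/2$ show that the product in step 3 is at least $e^{-1/4}$. So a trial is accepted with probability at least $1/3$, and TSU uses $O(1)$ expected amortized operations per slot.

**Privacy Analysis.**

**Theorem 4.1.** *TSU satisfies EPDP.*

*Proof.* By (1), the vector $(h_tU_t)_{t\in[N]}$ has density proportional to
$$f(z)=\int_{\{h:\ h_t>|z_t|\ \forall t\}}\exp\Big(-\sum_th_t-d\sum_I|\theta_I(h)|\Big)\,dh .$$
Suppose that $z'-z$ is supported on an interval $J$ and has entries of size at most $\lambda$. The translation $h\mapsto h+\lambda\mathbf 1_J$ maps the domain of integration for $z$ into that for $z'$. Therefore
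$$\log f(z)-\log f(z')\le\lambda\Big(|J|+d\sum_I|\theta_I(\mathbf 1_J)|\Big).$$
The coefficient $\theta_I(\mathbf 1_J)$ vanishes unless an end of $J$ falls strictly inside $I$, and it has size at most $1/2$. Each end falls strictly inside at most $k$ dyadic intervals.

A window of $w_i$ slots may meet many blocks, but it has only two ends. Summing over blocks with $\lambda=1/b$, the privacy loss is at most $(w_i+dk)/b\le\epsilon_i$. ∎

**Utility Analysis.**

**Theorem 4.2.** *TSU is unbiased. For every $n$,*
$$\sqrt3\,\mathrm{err}\le\Big(1+\frac{12}N\Big)\max_i\frac{w_i+8\sqrt N\,k^{3/2}}{\epsilon_i}.$$
*For a suitable $N$, the right side is at most $\Phi_C(\mathcal R)$, with $C$ absolute.*

*Proof.* The noise is symmetric and has variance $b^2\,\mathbb Eh_t^2/3$. All $h_t$ have the same law, by the symmetry of the tree.

For fixed $\xi$, the density of $s$ under (1) is proportional to $\prod_t(s+\xi_t)e^{-Ns}$. It vanishes at both ends of its range, so its derivative integrates to zero. This gives $\mathbb E[1/h_t]=1$. Since $h_t-1=(h_t-1)^2/h_t+1-1/h_t$, we obtain
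$$\mathbb Eh_t^2=1+2\,\mathbb E\frac{(h_t-1)^2}{h_t}+\mathbb E(h_t-1)^2 .$$

Let $\mathbb E_0$ refer to a single trial. Then $\mathbb E_0(s-1)^2\le2/N$, $\mathbb E_0[1/s]=1$ and $\mathbb E_0[(s-1)^2/s]=1/N$. A trial is accepted with probability at least $1/3$, so
$$\mathbb E(h_t-1)^2\le3\Big(\frac2N+\frac1{32N}\Big).$$
When $h>0$, AM–GM on the other $N-1$ coordinates gives $h_t^{-1}\prod_{t'}(h_{t'}/s)\le e/s$. Hence
$$\mathbb E\frac{(h_t-1)^2}{h_t}\le3e\,\mathbb E_0\frac{(s-1)^2+\xi_t^2}{s}=\frac{3e}N\Big(1+\frac1{32}\Big).$$
Thus $\mathbb Eh_t^2\le1+24/N$, which proves the first bound. For the second, take the minimizing $\Delta$ in $\Phi_C$ and choose $N\in[1/\Delta,2/\Delta)$. ∎

## 5 Lower Bound

**Theorem 5.1.** *Let $W=\max_iw_i$. For every $\gamma>1/3$ there is $c>0$ such that, whenever $\min_iw_i\ge W^\gamma$,*
$$\sqrt3\,\sigma(\mathcal R)\ge\Phi_c(\mathcal R)-10 .$$
*For arbitrary windows the same inequality holds, with an absolute $c$, after replacing $B(\Delta)$ by $\Delta^{-1/2}$.*

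We first present five lemmas, and then prove the theorem.

### 5.1 Reduction to Stationary Noise

The first lemma is a Hunt–Stein averaging argument [15].

**Lemma 5.1.**

*(a) For every $T$ there is an admissible $Z^T\in\mathbb R^T$ with $\mathbb E\|Z^T\|^2\le T\sigma(\mathcal R)^2$.*

*(b) If admissible vectors $Z^T$ satisfy $\limsup_T\mathbb E\|Z^T\|^2/T\le\sigma^2$, then some stationary admissible sequence has $\mathbb EZ_t^2\le\sigma^2$.*

*Proof.* (a) Take a mechanism with $\mathrm{err}^2\le\sigma(\mathcal R)^2+1/n$, and let $n'=\lfloor n/2^T\rfloor$. Generate $T$ slots of data as follows. For each type $i$ and each nonzero pattern $y\in\{0,1\}^T$, draw $H_{i,y}$ independently and uniformly from $[n']$. Give pattern $y$ to $H_{i,y}$ users of type $i$, using a uniformly random assignment. The remaining users, of whom there is at least one per type, get the zero pattern.

Feed the mechanism independent segments of this kind. On some segment, the error vector $Z$ has $\mathbb E\|Z\|^2/T\le\sigma(\mathcal R)^2+2/n$.

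Given $i$ and $\delta$, choose in that segment a random user of type $i$ with pattern $\mathbf 1\{\delta=-1\}$, and change it to $\mathbf 1\{\delta=1\}$. The new stream is $i$-neighboring, and its counts change by $\delta$. Its assignment is uniform given the new histogram, whose law is within total variation $2/n'$ of that of $H$. Hence
$$\Pr[Z\in E]\le e^{\epsilon_i}\big(\Pr[Z+\delta\in E]+2/n'\big).$$
The second moments give tightness. Any weak limit point as $n\to\infty$ is the required vector.

(b) Pad $Z^T$ with zeros and delete a uniformly random number, from $\{0,\dots,T-1\}$, of initial coordinates. Each coordinate now has second moment at most $\mathbb E\|Z^T\|^2/T$. The first $\ell$ coordinates are within total variation $\ell/T$ of an admissible vector. A shift by one slot changes the law by at most $1/T$. Take a weak limit point. ∎

Fix a stationary admissible sequence with second moment at most $\sigma^2$. From here on we use only $\epsilon_i\le2$. Put
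$$a=\sqrt3\,\sigma+4,\qquad\alpha=1/a\le1/4 .$$
Round each coordinate to the nearest integer, add an independent uniform variable on $[-\frac12,\frac12)$, and divide by $a$. Call the result $Z$. It is stationary, and $\mathbb EZ_t^2\le1/3$.

Call a pair $(w,\epsilon)$ *valid* if the density $f$ of every prefix of $Z$ satisfies
$$f(z+\delta)\ge e^{-\epsilon}f(z)$$
for all real $\delta$ with $\|\delta\|_\infty\le\alpha$ that are supported on $w$ consecutive slots. The density is constant on cells of side $\alpha$, and such a $\delta$ moves each cell index by at most one. So every $(w_i,\epsilon_i)$ is valid, and so is $(jw_i,j\epsilon_i)$ for every integer $j\ge1$.

### 5.2 Nearly Optimal Noise Is Nearly Uniform

A *$w$-move* is a measurable map $(Fz)_t=z_t+\alpha\varphi_t(z_1,\dots,z_t)$ such that:

- $|\varphi_t|\le1$;
- $\varphi_t$ is nondecreasing and Lipschitz in $z_t$;
- $\varphi_t=0$ outside a fixed window of $w$ slots.

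Its Jacobian is $J_F=\prod_t(1+\alpha\,\partial_t\varphi_t)$.

**Lemma 5.2.** *Let $(w,\epsilon)$ be valid, and let $F_1,\dots,F_M$ be $w$-moves. Given $Z$, draw $V\in[M]$ from a probability kernel $\pi(\cdot\mid Z)$ that is bounded away from zero. Then*
$$\mathbb E\log J_{F_V}(Z)+\mathbb E\log\frac{\pi(V\mid F_VZ)}{\pi(V\mid Z)}\le\epsilon .$$

*Proof.* By Jensen's inequality, it suffices to bound
$$\sum_v\int f(z)\,\pi(v\mid F_vz)J_{F_v}(z)\,dz\le e^\epsilon\sum_v\int f(F_vz)\,\pi(v\mid F_vz)J_{F_v}(z)\,dz=e^\epsilon .$$
The last step changes variables one coordinate at a time, starting from the last. ∎

Define
$$\Delta=\min_i\frac{a\epsilon_i}{w_i}-1+3\alpha,\qquad q(z)=\tfrac32(1-z^2),\qquad \bar g=\tfrac12\int_{-1}^1g .$$
Note that $\mathbb Eq(Z_t)\ge1$. We write $\|\cdot\|_{L^2}$ for the root mean square of a random variable.

**Lemma 5.3.** *We have $\Delta\ge\alpha$. If $g$ is Borel and $|g|\le\beta$, then $|\mathbb Eg(Z_t)-\bar g|\le6\beta\sqrt\Delta$. Moreover, for any $L$ consecutive slots,*
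$$\Big\|\frac1L\sum_tg(Z_t)-\bar g\Big\|_{L^2}\le\sqrt{\frac{\overline{g^2}+6\beta^2\sqrt\Delta}{L}}+6\beta\sqrt\Delta. \tag{2}$$

*Proof.* First let $|g|\le1$ and $\bar g=0$. For $|u|\le1/4$, put $p_u=(q+ug-2u^2)_+$, so that $p_u\le2$.

We claim that $\int_{\mathbb R}p_u\le2$. The function inside the positive part integrates to $2-4u^2$ on $[-1,1]$. There $q\ge\frac32(1-|z|)$, so taking the positive part adds at most $\frac23(|u|+2u^2)^2\le\frac32u^2$. Outside $[-1,1]$ we have $q\le-3(|z|-1)$, so that region adds at most $u^2/3$. The claim follows.

Let $\nu_t=\mathbb E[g(Z_t)\mid Z_1,\dots,Z_{t-1}]$, and let $i$ attain the minimum in $\Delta$. On a window of $w_i$ slots, use the move
$$\varphi_t=-1+\int_{-\infty}^{z_t}p_{\nu_t/4}.$$
We have $\log(1+\alpha p)\ge\alpha p-2\alpha^2$ for $0\le p\le2$. Also
$$\mathbb E\,p_{\nu_t/4}(Z_t)\ge1+\tfrac14\mathbb E\nu_t^2-\tfrac18\mathbb E\nu_t^2 .$$
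Lemma 5.2 with $M=1$ therefore gives $\sum_t(1-2\alpha+\mathbb E\nu_t^2/8)\le a\epsilon_i$, where the sum runs over the window.

By stationarity, $\mathbb E\nu_t^2$ is nondecreasing in $t$. Starting the window at $t$ yields $\mathbb E\nu_t^2\le8(\Delta-\alpha)$. In particular, $\Delta\ge\alpha$.

For general $g$, apply this to $(g-\bar g)/(2\beta)$. The conditional mean of $g(Z_t)$ is then within $6\beta\sqrt\Delta$ of $\bar g$ in $L^2$, which gives the bound on $\mathbb Eg(Z_t)$. For (2), split the sum into conditional means and martingale differences. Each difference has second moment at most $\mathbb Eg(Z_t)^2\le\overline{g^2}+6\beta^2\sqrt\Delta$. ∎

Since $\Delta\ge\alpha$, every type has $a\epsilon_i\ge(1-2\alpha)w_i\ge w_i/2$. Hence
$$\alpha w_i\le2\epsilon_i\le4,\qquad (a+6)\epsilon_i-w_i\ge\Delta w_i. \tag{3}$$

### 5.3 The Cost of Hiding a Step

For $v\in[M]$, let $e_v\in\mathbb R^M$ be the step vector with entries $e_v(j)=\mathbf 1\{j\ge v\}$. For a density $P$ on $\mathbb R^M$, put
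$$\Gamma(P)=\int\max_v\langle-\nabla P(y),e_v\rangle\,dy .$$

**Lemma 5.4.** *Let $M=16^k$. Let $Y$ be the sum of a bounded random vector and an independent nondegenerate Gaussian. If $Y$ has density $P$ and $\mathbb E\|Y\|^2\le M\tau^2$, then $\Gamma(P)\ge k^{3/2}/(273\,\tau)$.*

*Proof.* Let $V$ be uniform on $[M]$ and independent of $Y$. Put $\lambda=91\tau/\sqrt k$ and $Y'=Y+\lambda e_V$. We bound the mutual information $I(V;Y')$ from both sides.

*From below.* View $[M]$ as the leaves of a 16-ary tree. Suppose that we know the node at depth $\ell-1$ containing $V$. Compute the averages of $Y'$ on its 16 children, and find the largest increase between consecutive children. List those two children, the first child and the last child.

Suppose that each child's average of $Y$ differs from the parent's by less than $\lambda/8$. Then the list includes the child containing $V$. Indeed, if that child is neither first nor last, one of its two adjacent increases exceeds $\lambda/4$, while all increases not adjacent to it are below $\lambda/4$.

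Let $Y^\ell$ be the projection of $Y$ onto vectors that are constant on the nodes at depth $\ell$. By Markov's inequality, the list fails with probability
$$p_\ell\le\frac{1024\,\mathbb E\|Y^\ell-Y^{\ell-1}\|^2}{M\lambda^2}.$$
These differences are orthogonal, so $\sum_\ell p_\ell\le1024\tau^2/\lambda^2\le k/8$. The chain rule and Fano's inequality for lists give
$$H(V\mid Y')\le\sum_{\ell=1}^k(\log2+\log4+p_\ell\log16)\le\tfrac72k\log2 .$$
Since $H(V)=4k\log2$, we get $I(V;Y')\ge k/3$.

*From above.* Let $P_\omega$ be the density of $Y+\omega e_V$, and let $\mathsf h$ denote differential entropy. Then $I(V;Y')=\mathsf h(P_\lambda)-\mathsf h(P_0)$. The Gaussian component justifies differentiating and integrating by parts, which gives
$$\frac{d}{d\omega}\mathsf h(P_\omega)=\mathbb E\big\langle-\nabla\log P_\omega(Y+\omega e_V),\,e_V\big\rangle\le\Gamma(P_\omega)\le\Gamma(P).$$
The last step holds because $\Gamma$ is convex and translation invariant, and $P_\omega$ is an average of translates of $P$. Thus $\lambda\Gamma(P)\ge k/3$. ∎

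### 5.4 The Cost of Sliding

The next lemma links the two problems. We stretch the noise on a window whose start is chosen after looking at the noise. The stretch adds a step to the estimated positions of the edges.

**Lemma 5.5.** *There are absolute constants $k_0$ and $c$ with the following property. Let $(w,\epsilon)$ be valid, with $\alpha w\le4$. Let $k\ge k_0$, and suppose that $M=16^k$ satisfies $M^8\le1/\Delta$ and $2M^3\le w\sqrt\Delta$. Then*
$$a\epsilon-w\ge c\,k^{3/2}/\sqrt\Delta .$$

*Proof.* Put $\eta=M^2\sqrt\Delta\le M^{-2}$ and $L=\lceil M^2/\sqrt\Delta\rceil$, so that $ML\le w$. Let $I_1,\dots,I_M$ be the first $M$ blocks of $L$ slots. Let $W_v$ be the window of $w$ slots that starts with $I_v$. It contains $I_j$ for $j\ge v$ and misses $I_j$ for $j<v$.

Let $A(z)=-1+\int_{-\infty}^zq_+$. This function is odd and equals $z(3-z^2)/2$ on $[-1,1]$. Let $F_v$ be the move that applies $z\mapsto z+\alpha A(z)$ to each slot of $W_v$.

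*Step 1: estimating the edges.* Define
$$g(z)=\min\Big\{1,\frac{(|z|-1+2\eta)_+}{\eta}\Big\},\qquad\kappa(z)=\frac{g(z+\alpha A(z))-g(z)}{\alpha}.$$
Both functions are even, and $0\le\kappa\le1/\eta$. For $0\le y\le\alpha$ we have $\int_0^1(g(z+y)-g(z))\,dz=y$. Since $A\le1$, this gives $\bar\kappa\le1$. At any $z\ge0$ with $g(z+\alpha/2)>g(z)$, we have $z\ge1/2$ and hence $A(z)\ge1/2$. So $\bar\kappa\ge1/2$.

Put
$$G_j(z)=\frac1L\sum_{t\in I_j}g(z_t)-\bar g,\qquad K_j(z)=\frac1L\sum_{t\in I_j}\kappa(z_t).$$
Then
$$G_j(F_vz)=G_j(z)+\alpha K_j(z)\,e_v(j). \tag{4}$$
Apply (2), using $\overline{g^2}\le2\eta$, $\overline{\kappa^2}\le1/\eta$ and $\sqrt\Delta\le\eta$. This gives
$$\|G_j(Z)\|_{L^2}\le9\sqrt\Delta,\qquad\|K_j(Z)-\bar\kappa\|_{L^2}\le9/M^2. \tag{5}$$

*Step 2: choosing the window.* Write $G=G(Z)$ and $K=K(Z)$. Let $\zeta\sim\mathcal N(0,\Delta\,\mathrm{Id})$ be independent of $Z$, and let $P$ be the density of $G+\zeta$. By (5), Lemma 5.4 applies with $\tau=10\sqrt\Delta$, so
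$$\Gamma(P)\ge\frac{k^{3/2}}{2730\sqrt\Delta}.$$
Let $v^*(y)$ be the smallest maximizer of $\langle-\nabla P(y),e_v\rangle$. Define
$$\hat\pi(v\mid y)=\frac1{2M}+\frac12\Pr[v^*(y+\zeta)=v],\qquad\pi(v\mid z)=\hat\pi(v\mid G(z)),$$
and draw $V\sim\pi(\cdot\mid Z)$. Differentiating the Gaussian kernel gives
$$\mathbb E\langle\nabla\log\hat\pi(V\mid G),e_V\rangle=\sum_v\mathbb E\langle\nabla\hat\pi(v\mid G),e_v\rangle=\tfrac12\Gamma(P).$$

Along any unit vector, the first two derivatives of $\hat\pi$ are bounded by $1/(2\sqrt\Delta)$ and $1/\Delta$. Since $\hat\pi\ge1/(2M)$, those of $\log\hat\pi$ are bounded by $M/\sqrt\Delta$ and $2M^2/\Delta$. Taylor's theorem and (4) now give
$$\frac1\alpha\,\mathbb E\log\frac{\pi(V\mid F_VZ)}{\pi(V\mid Z)}\ge\frac{\bar\kappa}2\Gamma(P)-\frac M{\sqrt\Delta}\mathbb E\|K-\bar\kappa\mathbf 1\|-\frac{\alpha M^2}\Delta\mathbb E\|K\|^2 .$$
By (5), $\mathbb E\|K-\bar\kappa\mathbf 1\|\le9M^{-3/2}$ and $\mathbb E\|K\|^2\le2M$. Also $\alpha\le\Delta$ and $M^3\le\Delta^{-1/2}$. So the right side is at least
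$$\frac{\Gamma(P)}4-\frac{11}{\sqrt\Delta}. \tag{6}$$

*Step 3: the Jacobian.* We have
$$\frac1\alpha\log J_{F_v}(z)\ge\sum_{t\in W_v}q_+(z_t)-2\alpha w .$$
The sum over $W_1$ has expectation at least $w$. To pass from $W_1$ to $W_v$, we remove the blocks $I_j$ and add the blocks $I_j+w$, for $j<v$.

By (2), the sum of $q_+$ over any block of $L$ slots differs from $L$ by at most $2\sqrt L+9L\sqrt\Delta$ in $L^2$. Adding these deviations over all $2M$ blocks bounds the change, however $V$ depends on $Z$. The total is at most
$$6M^2\Delta^{-1/4}+36M^3\le42/\sqrt\Delta .$$
Since $2\alpha w\le8$, we get
$$\frac1\alpha\,\mathbb E\log J_{F_V}(Z)\ge w-\frac{50}{\sqrt\Delta}. \tag{7}$$

Substituting (6) and (7) into Lemma 5.2 gives
$$a\epsilon-w\ge\Big(\frac{k^{3/2}}{10920}-61\Big)\frac1{\sqrt\Delta}.$$
This proves the lemma for $k_0$ large enough. ∎

*Proof of Theorem 5.1.* Take $\sigma=\sigma(\mathcal R)$, as Lemma 5.1 allows. Let $\Delta_0$ be a sufficiently small absolute constant.

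If $\Delta>\Delta_0$, then (3) gives $(a+6)\epsilon_i-w_i\ge c(\Delta_0w_i+B(\Delta_0))$ for every $i$. As $a+6=\sqrt3\,\sigma+10$, the theorem follows in this case.

Now let $\Delta\le\Delta_0$. We claim that every type satisfies
$$a\epsilon_i-w_i\ge\frac c{\sqrt\Delta}\,\log^{3/2}\Big(2+\min\{w_i\sqrt\Delta,\ 1/\Delta\}\Big). \tag{8}$$
Put $C_0=2\cdot16^{3k_0}$. There are three cases.

**Case 1: $w_i\sqrt\Delta\ge C_0$.** Apply Lemma 5.5 with the largest permitted $k$. By maximality, the minimum in (8) is at most $16^{8(k+1)}$. This gives (8).

**Case 2: $1/96\le w_i\sqrt\Delta<C_0$.** Let $j=\lceil96C_0\rceil$. The pair $(jw_i,j\epsilon_i)$ is valid, and $\alpha jw_i\le jC_0\sqrt\Delta\le4$. Apply Lemma 5.5 to this pair with $k=k_0$, and divide by $j$.

**Case 3: $w_i\sqrt\Delta<1/96$.** Let $r=24\sqrt\Delta$. Lemma 5.3 gives
$$\Pr[1-r<|Z_1|\le1]\ge18\sqrt\Delta,\qquad\Pr[|Z_1|>1]\le6\sqrt\Delta .$$
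Shifting $Z_1$ outward by $r$ maps the first event into the second. It takes at most $2ra$ steps of size at most $\alpha$. Hence $e^{2ra\epsilon_i}\ge3$, so $a\epsilon_i\ge1/(48\sqrt\Delta)$. Therefore $a\epsilon_i-w_i\ge1/(96\sqrt\Delta)$.

This proves (8). Averaging (8) with (3) proves the statement for arbitrary windows.

For the sharper statement, consider the type that attains the minimum in $\Delta$. It has $a\epsilon_i-w_i\le\Delta W$, so (8) gives $W\ge c\Delta^{-3/2}$. If $\min_iw_i\ge W^\gamma$, then every type has $w_i\sqrt\Delta\ge c\Delta^{-(3\gamma-1)/2}$. The right side of (8) is then at least $cB(\Delta)$, with $c$ depending on $\gamma$. Average with (3) again. ∎

### 5.5 Populations of Polynomial Size

Lemma 5.1(a) lets $n$ grow without bound. This is unnecessary for *count-based* mechanisms, whose output law depends only on the count of each type at each slot. PBD, PBA and TSU are count-based.

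**Theorem 5.2.** *Let $\rho=\min_i\epsilon_i/w_i$ and $n\ge C(m+\rho^{-4})$. The bounds of Theorem 5.1 hold for the error of every count-based EPDP mechanism, with $13$ in place of $10$.*

*Proof.* Let $\beta=n^{-1/2}$. Draw independent integers $\tilde Q_{i,t}$ with probabilities proportional to $e^{-\beta|j-\lfloor n/2\rfloor|}$, $j\in\mathbb Z$. Run the mechanism on these counts clipped to $[0,n]$, and put $Z_t=r_t-\sum_i\tilde Q_{i,t}$.

Clipping changes each count by at most $C\sqrt n\,e^{-\sqrt n/4}\le1/m$ in $L^2$. So the long-run root mean square of $Z$ is at most $\mathrm{err}+1$.

Shift $\tilde Q_i$ by at most one in each slot of a window of length $w_i$. Its probability changes by a factor of at most $e^{\beta w_i}$, and the two clipped count sequences are realized by $i$-neighboring streams. So $Z$ is admissible for the budgets $\epsilon_i+\beta w_i\le2$.

We may assume $c\le1$, so that $\Phi_c\le3/\rho$. The new budgets lower $\Phi_c$ by a factor of at most $1+\beta/\rho$, and hence by at most $1$. Apply Lemma 5.1(b) and the proof of Theorem 5.1. ∎

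## 6 Impact of the Window Sizes

The asymptotic statements below hold as $w\to\infty$, uniformly in the budgets.

**Corollary 6.1 (Equal rates).** *Suppose that $\epsilon_i=\rho w_i$ for all $i$, and let $w$ be the shortest window. Then*
$$\sqrt3\,\sigma(\mathcal R)=\frac{1+\Theta(w^{-2/3}\log w)}{\rho}.$$
*In particular, a single requirement has $\sqrt3\,\epsilon\sigma=w+\Theta(w^{1/3}\log w)$.*

*Proof.* The function $B$ is decreasing, and both $\Delta w$ and $B(\Delta)$ have order $w^{1/3}\log w$ at $\Delta=w^{-2/3}\log w$. So this is the order of $\min_\Delta(\Delta w+B(\Delta))$.

Theorem 4.2 gives the upper bound, since the shortest window attains the maximum in $\Phi_C$. For the lower bound, fix the data of all other types to zero and apply Theorem 5.1 to the remaining type. The constant $10$ is absorbed because $\rho w\le1$. ∎

Thus, at a fixed rate, the shortest window is the most expensive one. Requirements with different rates also interact.

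**Corollary 6.2 (A slack requirement can bind).** *Let $\rho\le w^{-2}$, and consider the requirements $R_1=(w^2,\rho w^2)$ and $R_2=(w,\rho(w+\sqrt w))$. The value of $\sqrt3\,\rho\,\sigma$ is*

- *less than $1$ for $R_2$ alone;*
- *$1+\Theta(w^{-4/3}\log w)$ for $R_1$ alone;*
- *$1+\Theta(w^{-1}\log^3w)$ for both together.*

*Proof.* The first two statements follow from Corollary 6.1. For both requirements together,
$$\rho\,\Phi_\mu-1=\min_\Delta\max\Big\{\mu\Big(\Delta+\frac{B(\Delta)}{w^2}\Big),\ \frac{\mu(\Delta w+B(\Delta))-\sqrt w}{w+\sqrt w}\Big\}.$$
At $\Delta_y=y\log^3w/w$ we have $B(\Delta_y)\sim\sqrt{w/y}$.

For a large constant $y$, the second entry at $\Delta_y$ is negative and the first is $O(\log^3w/w)$. For a small constant $y$, every $\Delta\le\Delta_y$ makes the second entry $\Omega(w^{-1/2})$, and every $\Delta\ge\Delta_y$ makes the first at least $\mu\Delta_y$. Apply Theorem 4.2, and Theorem 5.1 with $\gamma=1/2$. ∎

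## 7 Conclusion

The rates $\epsilon_i/w_i$ determine the optimal worst-case error under personalized $w$-event privacy only to first order. A sliding window costs a further $\Theta(w^{1/3}\log w)$ slots, and TSU attains this cost. The reason is that the edges of nearly optimal noise must solve a continual counting problem.

Our results concern one count per slot and worst-case streams. The constants are not optimized, and we report no experiments. Two gaps remain. A logarithmic factor separates the bounds when the windows are very far apart. For mechanisms that are not count-based, the lower bound is proved only in the limit of large populations.
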